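# Tuning Output Probabilities under Two Evidence Assignments or a Distance Bound Needs Near-Factorial Time, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether $k$ parameters of a probabilistic network can be tuned to give a desired posterior can be decided from the $2^k$ extreme settings of these parameters. We show that the cost is much higher when two evidence assignments are compared, or when the change is bounded in Euclidean, Chan–Darwiche or Kullback–Leibler distance. For eight such problems on polytrees of size $n$, the Exponential Time Hypothesis (ETH) excludes time $k^{o(k)}n^{O(1)}$, and its strong form (SETH) excludes time $k^{(1-\varepsilon)k}n^{O(1)}$ for every $\varepsilon>0$. For the four problems that involve no logarithms, time $k^{O(k)}n^{O(1)}$ suffices if inference is tractable and the output variable has a bounded number of values. For two of these we further prove, without any hypothesis, that the largest possible number of connected components of the solution set is $k^{(1+o(1))k}$.

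## 1 Introduction

The parameter probabilities of a probabilistic network often have to be adjusted until the network behaves as its designer intends [3, 4, 16]. The requirement may be that a posterior reaches a threshold, or that the network distinguishes clearly between two cases. Usually the adjustment should also be small.

Kwisthout and van der Gaag [10] formalized these tasks as decision problems. They proved the problems $\mathsf{NP}^{\mathsf{PP}}$-hard in general, and showed that tuning is still NP-hard on polytrees. They recommended concentrating on few parameters in networks with tractable inference. For the basic problem they observed that it suffices to try the values 0 and 1 for each parameter. With tractable inference, logarithmically many parameters can thus be tuned in polynomial time.

In this paper we ask how far this recommendation carries for their other problems. Their reductions spend one parameter on each Boolean variable, and so cannot give lower bounds beyond $2^k$ for $k$ parameters. We know of no stronger bound in later work. We show that a second evidence assignment or a distance bound allows each parameter to carry almost $\log k$ bits. Assuming SETH, the resulting problems need nearly $k!$ time. This holds on polytrees in which the tuned parameters are the priors of distinct binary roots; the other variables may have polynomially many values.

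Assuming only ETH, logarithmically many parameters are already too many for these problems. For the evidence and Euclidean variants, with tractable inference and a bounded number of output values, $O(\log n/\log\log n)$ parameters can be handled in polynomial time.

Section 2 reviews tuning and related work, and Section 3 gives the tools we need from complexity theory. The problems are defined in Section 4 and the lower bounds are proved in Section 5. Section 6 treats upper bounds, approximation and the solution set. Section 7 concludes.

## 2 Sensitivity analysis and tuning

We consider a network with explicit rational conditional probability tables (CPTs) and $k$ tunable parameters, taken from distinct conditional distributions. Each parameter ranges over the real interval $[0,1]$, and the other entries of its distribution are co-varied proportionally. A setting $\mathbf x\in[0,1]^k$ defines a joint distribution $\Pr_{\mathbf x}$. Settings in $\{0,1\}^k$ are called *corners*. We assume that the evidence has positive probability under all settings, as it does in all our constructions.

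The probability of any event is *multi-affine* in $\mathbf x$, that is, of degree at most one in each variable. The value of a multi-affine polynomial at a point of a cube is the expectation of its corner values under the product distribution with that point as its mean. If such a polynomial is bounded in absolute value by $B$ on $[-\rho,\rho]^k$, with $\rho\ge1$, then so are its partial derivatives.

We write $|\cdot|$ for the Euclidean norm and $\log$ for the binary logarithm. Three distances are considered in [10]:

$$D_E=|\mathbf x-\mathbf x'|,\qquad D_{KL}=\sum_\omega \Pr\nolimits_{\mathbf x}(\omega)\ln\frac{\Pr_{\mathbf x}(\omega)}{\Pr_{\mathbf x'}(\omega)},$$

$$D_{CD}=\ln\max_\omega\frac{\Pr_{\mathbf x}(\omega)}{\Pr_{\mathbf x'}(\omega)}-\ln\min_\omega\frac{\Pr_{\mathbf x}(\omega)}{\Pr_{\mathbf x'}(\omega)}.$$

The last is due to Chan and Darwiche [4] and uses the convention $0/0=1$. If the parameters are priors of binary roots, then $D_{KL}$ is the sum of the divergences at the roots, and

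$$D_{CD}=\sum_i|\operatorname{logit}x_i-\operatorname{logit}x_i'|,\qquad \operatorname{logit}x=\ln\frac{x}{1-x},$$

where unchanged parameters contribute zero.

Chan and Darwiche [3] developed methods for changing several parameters at once. Salmani and Katoen [16] solve distance-bounded tuning approximately by partitioning the parameter space, and report experiments with up to eight parameters. The parameterized complexity of inference, rather than tuning, is studied in [2].

The closest geometric work is by Basu and Perrucci [1]. They show that a multi-affine hypersurface of degree $d$ has at most $2^{d-1}$ components. They also use Newton's identities to give three multi-affine equations in $k$ variables with $\binom kj$ isolated solutions. We use the second Newton identity in the same way, to express a sum of squares.

## 3 Complexity theory

The *Exponential Time Hypothesis* (ETH) states that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. The *Strong Exponential Time Hypothesis* (SETH) states that for every $\varepsilon>0$ there is a $w$ such that $w$-CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon)N})$ [7]. We use three published results.

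**Sparsification** [7, 8]. For all $w$ and $\varepsilon>0$ there is a $d$ with the following property. In time $2^{\varepsilon N}N^{O(1)}$, any $w$-CNF formula can be written as a disjunction of at most $2^{\varepsilon N}$ $w$-CNF formulas on the same variables, in each of which every variable occurs in at most $d$ clauses.

**Real feasibility** [15]. Consider $p$ strict or weak polynomial inequalities of degree at most $d\ge2$ in $k$ real variables, with integer coefficients of $\tau$ bits. Their joint solvability can be decided in time $(pd)^{O(k)}\tau^{O(1)}$.

**Multihomogeneous Bézout bound** [13]. A system of $k$ polynomial equations in $k$ variables, each of degree at most $d$ in every single variable, has at most $d^kk!$ nonsingular complex solutions.

## 4 Problem definitions

An instance consists of a network, $k$ tunable parameters, an output variable $C$ with a value $c$, evidence $\mathbf e$, and a rational threshold $q$. Its size in bits is $n$. Ties between modes are broken by a fixed order of the values.

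Three problems from [10] will be called *plain*:

- PARAMETER TUNING asks for a setting with $\Pr_{\mathbf x}(c\mid\mathbf e)\ge q$.
- PARAMETER TUNING RANGE asks for two settings whose posteriors differ by at least $q$.
- MODE TUNING asks for two settings whose posterior modes differ.

Our lower bounds concern the following problems.

EVIDENCE PARAMETER TUNING RANGE
**Instance:** As above, with two assignments $\mathbf e_1,\mathbf e_2$ to the evidence variables.
**Question:** Does some $\mathbf x$ satisfy $\Pr_{\mathbf x}(c\mid\mathbf e_1)-\Pr_{\mathbf x}(c\mid\mathbf e_2)\ge q$?

EVIDENCE MODE TUNING
**Instance:** As in the previous problem.
**Question:** Do $\Pr_{\mathbf x}(C\mid\mathbf e_1)$ and $\Pr_{\mathbf x}(C\mid\mathbf e_2)$ have different modes for some $\mathbf x$?

$D$-BOUNDED TUNING RANGE, for $D\in\{D_E,D_{CD},D_{KL}\}$
**Instance:** As above, with a rational $s>0$.
**Question:** Do some $\mathbf x,\mathbf x'$ satisfy $D(\mathbf x,\mathbf x')\le s$ and $\Pr_{\mathbf x}(c\mid\mathbf e)-\Pr_{\mathbf x'}(c\mid\mathbf e)\ge q$?

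$D$-ANCHORED TUNING, for $D\in\{D_E,D_{CD},D_{KL}\}$
**Instance:** As in the previous problem, with $\mathbf x^0$ the original setting.
**Question:** Does some $\mathbf x$ satisfy $D(\mathbf x,\mathbf x^0)\le s$ and $\Pr_{\mathbf x}(c\mid\mathbf e)\ge q$?

We call these eight problems *coupled*. The first five come from [10], where $D$-BOUNDED TUNING RANGE is called MINIMAL PARAMETER TUNING RANGE for $D_E$, and MINIMAL CHANGE PARAMETER TUNING RANGE otherwise. The anchored problems are decision versions of minimal-change tuning as studied in [3, 16]. We do not treat the two distance-bounded mode problems that are also named in [10].

## 5 Lower bound results

We first treat EVIDENCE PARAMETER TUNING RANGE. A formula is translated into constraints on permutations, these into a polynomial, and the polynomial into a polytree. The other seven problems then follow from the same polynomial.

### 5.1 From formulas to permutations

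Permutation problems are a standard source of $k^{\Omega(k)}$ lower bounds [11]. A *permutation system* has $gr$ unknown permutations $\pi_1,\dots,\pi_{gr}$ of $[m]=\{1,\dots,m\}$, divided into $g$ groups of $r$. It also has a set of forbidden *patterns*. A pattern is a conjunction of at most $w$ conditions $\pi_a(i)=z$ with distinct indices $a$. A *solution* is a choice of permutations that matches no pattern. Throughout, $w$ and $r$ are bounded by constants and $m\ge2$.

The next lemma enumerates multiplicities to turn arbitrary maps into bijections, as is done in [5].

**Lemma 1.** *Let $\phi$ be a $w$-CNF formula with $N$ variables, each occurring in at most $d$ clauses. Let $m$ be a power of two, and suppose $gr\ge N/(m\log m)+wd+1$. We can list at most $4^{grm}$ permutation systems, each in time polynomial in $grm$, such that $\phi$ is satisfiable if and only if one of them has a solution.*

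*Proof.* Greedily color the variables with $wd+1$ colors, so that variables sharing a clause get different colors. Cut each color class into blocks of at most $m\log m$ variables, with at most one block per class not full. This gives at most $gr$ blocks. After adding dummy variables, there are exactly $gr$ blocks, each consisting of $m$ words of $\log m$ bits.

An assignment to block $a$ is a map $[m]\to\{0,1\}^{\log m}$. By sorting, it can be written as $\lambda_a\circ\pi_a$, with $\lambda_a$ nondecreasing and $\pi_a$ a permutation. There are $\binom{2m-1}{m}\le4^m$ choices for $\lambda_a$. For each choice of all the $\lambda_a$, forbid the patterns that make some clause false. The variables of a clause lie in distinct blocks, so these patterns have the required form. □

### 5.2 From permutations to a polynomial

We use $k=g(r+1)m+2$ real variables, divided into *columns*. For each group and each $i\in[m]$ there is one column. It contains a *data variable* $y_{a,i}$ for each of the $r$ indices $a$ in the group, and one *check variable*. A final *slack column* contains one further variable and its check variable.

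A *column polynomial* is a sum of terms, each of which is a product, over the columns, of a multi-affine polynomial in the variables of that column. It is itself multi-affine. Fix an integer $R\ge rm$. We call a number *moderate* if it is at most $(kR^m)^{O(1)}$, with an exponent depending only on $w$ and $r$.

We would like to enforce permutations by a sum of squares, but squares are not multi-affine. If a column sums to zero, however, each of its data variables can be read a second time from the other entries. This is the parity device familiar from batch codes [9]. It costs only a fraction $1/(r+1)$ of the variables.

**Lemma 2.** *Given a permutation system, we can compute in time polynomial in $k$ and $\log R$ a column polynomial $M$ and a rational $\gamma\in(0,1]$ such that*

$$F(\mathbf y)=M(\mathbf y)-|\mathbf y|^2$$

*has the following properties on $[-1,1]^k$.*

*(a) If $\pi$ is a solution, $y_{a,i}=\pi_a(i)/R$ for all $a,i$, and all columns sum to zero, then $F(\mathbf y)=0$.*

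*(b) If $F(\mathbf y)>-\gamma$, then some solution $\pi$ has $|Ry_{a,i}-\pi_a(i)|<\frac12$ for all $a,i$.*

*The number of terms of $M$, their absolute values on the cube, and $1/\gamma$ are moderate.*

*Proof.* Put $\mathbf u=R\mathbf y$, and let $\boldsymbol\ell$ be the vector of column sums of $\mathbf u$. Let $\bar u_{a,i}$ be minus the sum of the other entries in the column of $u_{a,i}$. Define

$$A(\mathbf u)=\sum_a\sum_{z=1}^m\prod_{i=1}^m(u_{a,i}-z)(\bar u_{a,i}-z),\qquad I_{a,i,z}(\mathbf u)=\frac{\prod_{i'\ne i}(u_{a,i'}-z)}{\prod_{z'\in[m]\setminus\{z\}}(z'-z)}.$$

Since $\bar u_{a,i}$ does not involve $u_{a,i}$, the polynomial $A$ is a column polynomial. If $\boldsymbol\ell=0$, then $\bar u_{a,i}=u_{a,i}$ and $A$ is a sum of squares.

If the entries $u_{a,1},\dots,u_{a,m}$ form a permutation of $[m]$, then $I_{a,i,z}$ is 1 when $u_{a,i}=z$ and 0 otherwise. Let $U$ be the sum, over all patterns, of the product of the corresponding polynomials $I_{a,i,z}$. The indices $a$ in a pattern are distinct, so $U$ is a column polynomial. It depends only on the data variables, and at permutations it counts the matched patterns.

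Let $Q=[-rR,rR]^k$, and let $H\ge1$ bound both $|U|$ and $\sum_j|\partial_jU|$ on $Q$. Put

$$\sigma=\frac{4^{-m}}{4H^2},\qquad P=\frac{H+1}{\sigma}A+U.$$

Let $H'\ge1$ bound $|\nabla P|$ on $Q$, and put

$$\delta=\frac1{H'^2},\qquad F=-\frac{|\boldsymbol\ell|^2+\delta P(\mathbf u)}{R^2},\qquad\gamma=\frac{\delta}{4R^2}.$$

The squares cancel in $M=F+|\mathbf y|^2$, so $M$ is a column polynomial.

There are at most $(km+1)^w$ patterns. Each term of $A$ or $U$ has a coefficient of absolute value at most 1 and at most $\max(2,w)m$ affine factors, each bounded by $2r^2R$ on $Q$. With the derivative bound from Section 2, this gives explicit moderate integers $H$ and $H'$. The claims about size follow.

At the points in (a) we have $\boldsymbol\ell=0$ and $A=U=0$, so $F=0$.

For (b), suppose that $|\boldsymbol\ell|^2+\delta P(\mathbf u)<\delta/4$. Subtract each column sum from the check variable of its column. This gives a point $\mathbf u^\circ\in Q$ with the same data entries, with zero column sums, and with $|\mathbf u-\mathbf u^\circ|=|\boldsymbol\ell|$. Hence

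$$\delta P(\mathbf u^\circ)<\frac\delta4+\delta H'|\boldsymbol\ell|-|\boldsymbol\ell|^2\le\frac\delta4+\frac{\delta^2H'^2}{4}=\frac\delta2 .$$

Since $A(\mathbf u^\circ)\ge0$ and $U\ge-H$, it follows that $U(\mathbf u^\circ)<\frac12$ and $A(\mathbf u^\circ)<\sigma$. Thus, for all $a$ and $z$,

$$\prod_i|u_{a,i}-z|<\frac{2^{-m}}{2H}.\tag{1}$$

Fix $a$. By (1), for every $z$ some $u_{a,i}$ is at distance less than $\frac12$ from $z$. Different $z$ need different $i$, so this defines a permutation $\pi_a$.

Now take $z=\pi_a(i)$ in (1). All factors other than the $i$-th exceed $\frac12$, and therefore $|u_{a,i}-\pi_a(i)|<1/(2H)$. It follows that $U(\pi)\le U(\mathbf u^\circ)+\frac12<1$. So $\pi$ matches no pattern. □

### 5.3 From polynomials to polytrees

The network is a chain with a selector variable, like those in [14] and [10]. Here the chain multiplies random signs.

**Lemma 3.** *Consider a list of column polynomials with $T$ terms in total. Let $B\ge k$ be an integer that is at least $T$ times the largest absolute value of a term on $[-1,1]^k$. In polynomial time we can construct a polytree with roots $V_i\in\{-1,1\}$, parameters $x_i=\Pr(V_i=1)$, and a variable $S$ with the following property. For each $G$ in the list there is an explicit function $\hat G$ with $|\hat G|\le B$ and*

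$$\mathbb E_{\mathbf x}\,\hat G(S)=G(\mathbf y),\qquad\text{where } y_i=2x_i-1 .$$

*Proof.* Number the columns $1,\dots,J$. Write term $\tau$ as $a_\tau\prod_jh_{\tau,j}$, where $|h_{\tau,j}|\le1$ on the cube and $a_\tau$ is the largest absolute value of the term. The normalizing constants are found by checking the boundedly many corners of each column.

The variables $S_0,\dots,S_J$ have values $(\tau,\pm1)$. The root $S_0$ chooses $\tau$ uniformly and has sign $+1$. The parents of $S_j$ are $S_{j-1}$ and the roots in column $j$. Given values $\mathbf v$ of these roots, $S_j$ keeps $\tau$. It keeps the sign with probability $(1+h_{\tau,j}(\mathbf v))/2$ and flips it otherwise.

Let $S=S_J$. By independence and multi-affinity, the expected sign of $S$ given $\tau$ is $\prod_jh_{\tau,j}(\mathbf y)$. Set $\hat G(\tau,\pm1)=\pm Ta_\tau$ if $\tau$ is a term of $G$, and $\hat G(\tau,\pm1)=0$ otherwise. □

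We can now add a child $O$ of $S$ whose probabilities are prescribed affine expressions in the listed polynomials. Its CPT is obtained by replacing each $G$ by $\hat G$. This is valid whenever the expressions form a distribution for all arguments in $[-B,B]$. If the values of $O$ are pairs, we add two deterministic children $C$ and $E$ that read off the components. The network remains a polytree.

In particular, for a single column polynomial $G$ we can arrange $\Pr(c)=\frac12+\alpha G$ for a known rational $0<\alpha\le\frac12$. We then say that the network *realizes $G$ with scale $\alpha$*.

### 5.4 The lower bounds

Define

$$L=\sum_iy_i,\qquad W=F+L^2=M+2\sum_{i<j}y_iy_j .$$

Both are column polynomials. From now on, $B$ is a moderate bound as in Lemma 3 for the list $L,M,W$.

In this subsection we take $R=2krm$. At the points of Lemma 2(a), all entries outside the slack column then have absolute value at most $1/(2k)$. The slack column can be any pair $(\nu,-\nu)$ with $|\nu|\le1$. This gives the following alternative.

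**(Y)** If the system has a solution, then there are points with $F=L=0$. One of them has all $|y_i|\le1/(2k)$. For every $\rho\in[\frac12,1]$, one of them has $|\mathbf y|^2=\rho$.

**(N)** If the system has no solution, then $F\le-\gamma$ throughout $[-1,1]^k$.

**Theorem 4.** *Consider* EVIDENCE PARAMETER TUNING RANGE *on polytrees in which the tuned parameters are priors of binary roots. Under ETH, it cannot be solved in time $k^{o(k)}n^{O(1)}$. Under SETH, it cannot be solved in time $k^{(1-\varepsilon)k}n^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* Given a permutation system, let $\eta=1/(100B)$. Construct binary variables $C$ and $E$ with

$$\Pr(e_1)=\frac{1+\eta L}2,\qquad\Pr(e_2)=\frac{1-\eta L}2,\qquad\Pr(\neg c,e_1)=\Pr(c,e_2)=\frac{1-\eta^2W}8 .$$

All four joint probabilities are positive for arguments in $[-B,B]$. The difference $\Delta=\Pr(c\mid e_1)-\Pr(c\mid e_2)$ is

$$\Delta(\mathbf y)=1-\frac{1-\eta^2W}{2(1-\eta^2L^2)}=\frac12+\frac{\eta^2F(\mathbf y)}{2(1-\eta^2L^2)}.\tag{2}$$

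In case (Y) it reaches $\frac12$. In case (N) it is at most $\frac12-\frac12\eta^2\gamma$. With $q=\frac12$ we thus obtain an equivalent tuning instance of size polynomial in $k$.

Suppose that the problem can be solved in time $k^{(1-\varepsilon)k}n^{O(1)}$, where $0<\varepsilon<1$. Fix $w$, and sparsify a given $w$-CNF formula into at most $2^{\varepsilon N/4}$ formulas with occurrence bound $d$. Let $r_0=\lceil4(wd+3)/\varepsilon\rceil$, and let $m$ be the largest power of two with $m\log m\le N/r_0$. For large $N$ we have $r_0\le N/(m\log m)<4r_0$.

Apply Lemma 1 with $g=1$ and $r=\lceil N/(m\log m)\rceil+wd+1$, which is bounded by a constant. Then

$$k\le\Bigl(1+\frac\varepsilon4\Bigr)\frac N{\log m}+2,\qquad\log k=\log m+O(1).$$

Hence $k=o(N)$, and $(k+1)\log(k+1)\le(1+\varepsilon/2)N$ for large $N$. Even if the tuning instances had $k+1$ parameters, the total time would be at most

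$$2^{\varepsilon N/4}\cdot4^k\cdot2^{(1-\varepsilon)(1+\varepsilon/2)N}\cdot N^{O(1)}\le2^{(1-\varepsilon/4+o(1))N}.$$

As $w$ was arbitrary, this contradicts SETH.

With an algorithm running in time $k^{o(k)}n^{O(1)}$, the same reduction decides 3-CNF satisfiability in time $2^{\varepsilon N/4+o(N)}$ for every $\varepsilon>0$. This contradicts ETH. □

**Corollary 5.** *Both lower bounds of Theorem 4 hold, on the same class of networks, for all eight coupled problems.*

*Proof.* For each problem we construct, in polynomial time, an instance with at most $k+1$ parameters that is positive in case (Y) and negative in case (N). The running time calculation above then applies.

**EVIDENCE MODE TUNING.** Let $C$ have values $1,2,3$, and put $\alpha=1/(32kB)$. For $i=1,2$, set

$$\Pr(1,e_i)=\tfrac3{16}+\alpha kL,\qquad\Pr(2,e_i)=\tfrac3{16}-\alpha kL,$$

$$\Pr(3,e_1)=\tfrac3{16}+\alpha(W+\tfrac\gamma2),\qquad\Pr(3,e_2)=\tfrac1{16}-\alpha(W+\tfrac\gamma2).$$

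The value 3 is never the mode under $e_2$. In case (Y) there is a point with $L=W=0$, where 3 is the mode under $e_1$. In case (N) we have $W+\gamma/2<L^2\le k|L|$ everywhere. Then 3 is never a mode, and the two modes agree.

**$D_E$- and $D_{KL}$-ANCHORED TUNING.** Let all original values be $\frac12$. Write $v_i=2x_i-1$, put $t=\gamma/2$, and substitute $\mathbf y=\mathbf v/t$. An affine substitution in each variable preserves column polynomials. Realize $G=M(\mathbf y)-1+\gamma/2$ as a polynomial in $\mathbf v$, and take $q=\frac12$ with no evidence.

We have $D_E=|\mathbf v|/2$ and $D_{KL}=\sum_i\psi(v_i)$, where

$$\psi(v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}\in\Bigl[\frac{v^2}2,\frac{v^2}2+v^4\Bigr].$$

Take $s=t/2$ for $D_E$ and $s=t^2/2$ for $D_{KL}$. Either distance bound implies $|\mathbf y|\le1$, so that $G\le-\gamma/2$ in case (N). In case (Y), choose $|\mathbf y|^2=1-\gamma/2$. Then $G=0$ and $D_E\le t/2$, and also $D_{KL}\le t^2(1-\gamma/2)/2+t^4\le t^2/2$.

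**$D_{CD}$-ANCHORED TUNING.** With the same $\mathbf x^0$, $\mathbf v$, $t$ and $q$, substitute $y_i=v_i/t-1/(2k)$. Realize $G=W+2L$, and take $s=t/(1-t^2)$. Here $D_{CD}=2\sum_i\operatorname{artanh}|v_i|$.

In case (Y), take the point with all $|y_i|\le1/(2k)$. It has $G=0$, all $v_i\ge0$, and $\sum_iv_i=t/2$. Since $\operatorname{artanh}v\le v/(1-v^2)$, its distance is at most $s$.

Conversely, $D_{CD}\le s$ implies $\sum_i|v_i|/t\le\frac12+t^2$. Hence $\mathbf y\in[-1,1]^k$ and $-2\le L\le t^2$. In case (N) this gives $G=F+L(L+2)\le-\gamma+3t^2<0$.

**$D_E$-BOUNDED TUNING RANGE.** We return to $y_i=2x_i-1$. Choose a rational $s>0$ with $\rho=4(s^2-1)-k\in[\frac12,1]$. Since $4|\mathbf x|^2=k+2L+|\mathbf y|^2$, we have

$$G:=M+2L-\rho=F+4(|\mathbf x|^2-s^2+1),\qquad|G|\le4B.$$

Add a parameter $\zeta$ in a column of its own, and put $\mu=\gamma/(100B)$. Realize

$$f=\Phi+\frac{\mu\,\zeta G}{8B},\qquad\text{where }\Phi=\zeta+\frac{1-\zeta}{2k}\sum_ix_i\in[0,1].$$

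Let $q$ equal the scale, so that the output constraint reads $f(\zeta,\mathbf x)-f(\zeta',\mathbf x')\ge1$.

In case (Y), take the point with $|\mathbf y|^2=\rho$. The settings $(1,\mathbf x)$ and $(0,\mathbf 0)$ are at distance $s$ and satisfy the constraint.

Suppose that two settings satisfy both constraints in case (N). The output constraint gives

$$\zeta G(\mathbf x)\ge\zeta'G(\mathbf x'),\qquad 1-\Phi(\zeta,\mathbf x)+\Phi(\zeta',\mathbf x')\le\mu .$$

The second inequality implies $1-\zeta\le2\mu$, $\zeta'\le\mu$ and $\sum_ix_i'\le2k\mu$. The first then implies $G(\mathbf x)\ge-12B\mu$. The distance bound gives

$$|\mathbf x|^2\le|\mathbf x-\mathbf x'|^2+2\sum_ix_i'\le s^2-(1-3\mu)^2+4k\mu\le s^2-1+10B\mu .$$

So $G(\mathbf x)\le-\gamma+40B\mu$. Together these bounds give $\gamma\le52B\mu$, a contradiction.

**$D_{CD}$-BOUNDED TUNING RANGE.** Start from the network of Theorem 4. Add a root $Z$ with values $e_1,e_2$ and parameter $\zeta=\Pr(Z=e_1)$. Add a child of $Z$ and $E$ that is true exactly when $Z=E$, and observe it to be true. With $p_i=\Pr(c\mid e_i)$, the posterior of $c$ is

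$$f=\beta p_1+(1-\beta)p_2,\qquad\operatorname{logit}\beta=\operatorname{logit}\zeta+\ln\frac{1+\eta L}{1-\eta L}.$$

Direct differentiation gives $|\partial p_i/\partial y_j|\le0.3\eta$ and $|\partial\beta/\partial y_j|\le0.6\eta$. Hence $|\partial f/\partial y_j|\le1/100$. By (2), we also have $\Delta\ge\frac14$.

Take $s=1$, and consider two settings within this distance. Let $\theta$ be the part of their distance that is due to $\mathbf x$. Then $\sum_j|y_j-y_j'|\le\theta/2$. Changing the logit of a probability by $a\ge0$ changes that probability by at most $\tanh(a/4)$. Therefore

$$f(\zeta,\mathbf y)-f(\zeta',\mathbf y')\le\Delta(\mathbf y)\tanh\frac{1-\theta}4+\frac\theta{200}\le\Delta(\mathbf y)\tanh\frac14,$$

where the last step uses $\tanh'\ge0.9$ on $[0,\frac14]$.

In case (N), the difference is thus at most $\frac12(1-\eta^2\gamma)\tanh\frac14$. In case (Y), take $\mathbf y=\mathbf y'$ with $F=L=0$, and $\operatorname{logit}\zeta=-\operatorname{logit}\zeta'=\frac12$. This gives the difference $\frac12\tanh\frac14$. A rational $q$ strictly between the two values can be computed in polynomial time.

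**$D_{KL}$-BOUNDED TUNING RANGE.** Add a root $Z\in\{-1,1\}$ with tunable mean $\xi$, in a column of its own. Put $\kappa=\gamma/(4B^2)$ and $t=\kappa^2\gamma/200$. Realize

$$G(\xi,\mathbf y)=\xi\bigl(1+\tfrac12\kappa^2M(\mathbf y)\bigr)+\kappa L(\mathbf y)$$

with scale $\alpha$. Take $q=\alpha q_0$, where

$$q_0=t\bigl(1+\kappa^2(k-\tfrac14)\bigr)-t^2,\qquad s=\tfrac12t^2\bigl(1+\kappa^2(k-\tfrac12)\bigr)+6t^3 .$$

In case (Y), choose $\mathbf y'$ with $M(\mathbf y')=|\mathbf y'|^2=\frac12$. Set $\xi'=0$, $\xi=t$ and $y_i=y_i'+t\kappa(1-y_i'^2)$. Since $M(\mathbf y)\ge\frac12-Bkt\kappa$, the value of $G$ increases by at least $q_0$.

The divergence of a sign with mean $a+h$ from one with mean $a$ has second derivative $1/(1-(a+h)^2)$ in $h$. By Taylor's theorem it is at most $h^2/(2(1-a^2))+3|h|^3$ when $|a|,|a+h|\le0.8$. Summing over the roots gives $D_{KL}\le s$.

In case (N), consider the random variable $X=G(Z,\mathbf V)$. It satisfies $|X|\le\frac32$, and its mean under any setting is the value of $G$ there. Under any setting $(\xi',\mathbf y')$:

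- the first summand of $X$ has second moment at most $1+\kappa^2M(\mathbf y')+\kappa^4B^2/4$;
- the second summand has variance $\kappa^2(k-|\mathbf y'|^2)$;
- twice their covariance is at most $\kappa^3B^2$.

Hence

$$\operatorname{Var}'X\le1+\kappa^2\bigl(k+F(\mathbf y')\bigr)+2\kappa^3B^2\le1+\kappa^2k-\tfrac12\kappa^2\gamma .$$

We apply the Gibbs variational inequality, and then $e^z\le1+z+z^2/2+|z|^3$ for $|z|\le1$. For any two settings this gives

$$t(\mathbb EX-\mathbb E'X)-D_{KL}\le\ln\mathbb E'e^{t(X-\mathbb E'X)}\le\tfrac12t^2\operatorname{Var}'X+27t^3 .$$

If both constraints held, the left side would be at least $tq_0-s=\frac12t^2(1+\kappa^2k)-7t^3$. This would imply $\kappa^2\gamma\le136t$, contrary to the choice of $t$. □

## 6 Restricted variants and matching bounds

We now compare the lower bounds with what algorithms can achieve. We also show that superexponential behavior persists at limited precision, and that it is visible in the solution set itself.

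### 6.1 Tractable inference

The first part of the next theorem is the known corner argument [6, 10]. The second is a routine use of real feasibility.

**Theorem 6.** *Consider networks on a class of graphs that admits polynomial-time inference, such as polytrees. The plain problems can be solved in time $2^kn^{O(1)}$. If $C$ has a bounded number of values, the two evidence problems and the two Euclidean problems can be solved in time $k^{O(k)}n^{O(1)}$.*

*Proof.* Compute $\Pr_{\mathbf x}(c',\mathbf e)$ at all corners, for all values $c'$ and each evidence assignment. For every $\mathbf x$, the posterior distribution of $C$ is a convex combination of the corner posteriors. So extreme posteriors are attained at corners, and a value that is the mode at all corners is the mode everywhere. This decides the plain problems.

The corner values also determine the multi-affine polynomials $\Pr_{\mathbf x}(c',\mathbf e)$. Their coefficients have a common denominator of polynomial length. After clearing the positive denominators, each of the four other problems becomes a system of $O(k)$ inequalities of degree $O(k)$ in at most $2k$ variables. For the mode problem we use one system for each ordered pair of distinct candidate modes. Real feasibility gives the bound. □

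These four coupled problems thus take polynomial time for $k=O(\log n/\log\log n)$. Under ETH, no coupled problem does so for all polytree instances with $k\le\log n$. Otherwise we could pad the instances of Section 5 to size $2^{\Theta(k)}$ with a chain of unobserved descendants, and solve them in time $2^{O(k)}$.

### 6.2 Limited precision

**Theorem 7.** *There is a constant $b$ such that, under ETH, no algorithm with running time $2^{o(k\log\log k)}n^{O(1)}$ approximates*

$$\max_{\mathbf x}\bigl(\Pr\nolimits_{\mathbf x}(c\mid\mathbf e_1)-\Pr\nolimits_{\mathbf x}(c\mid\mathbf e_2)\bigr)$$

*on polytrees to within additive error $k^{-b}$.*

*Proof.* Sparsify a 3-CNF formula with an arbitrary $\varepsilon>0$, obtaining occurrence bound $d$. Let $m$ be the largest power of two with $m^m\le N$. Apply Lemma 1 with $r=1$ and $g=\lceil N/(m\log m)\rceil+3d+1$. Then $\log m=\Theta(\log\log N)$ and $k=\Theta(N/\log\log N)$.

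Construct the network of Theorem 4, but with $R=m$. The points of Lemma 2(a) with zero slack column still lie in the cube. By (2), the maximum is at least $\frac12$ if the system has a solution, and at most $\frac12-\frac12\eta^2\gamma$ otherwise.

For large $N$ we have $R^m\le k^2$. Moderate numbers are therefore bounded by a fixed power of $k$, independent of $d$. Hence $\frac12\eta^2\gamma>2k^{-b}$ for an absolute constant $b$, and an approximation distinguishes the two cases. The total time would be $2^{\varepsilon N}4^k2^{o(k\log\log k)}N^{O(1)}=2^{\varepsilon N+o(N)}$, contradicting ETH. □

### 6.3 The solution set

The *solution set* of an instance consists of the settings that satisfy its constraints. For PARAMETER TUNING it is given by one multi-affine inequality. From any solution we can move one coordinate at a time to a corner without leaving the set. The set therefore has at most $2^k$ connected components.

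**Theorem 8.** *For each of* EVIDENCE PARAMETER TUNING RANGE *and* $D_E$-ANCHORED TUNING, *the solution set of an instance with $k$ parameters has at most $5^kk!$ connected components. For each, there are polytree instances with at least $k^{(1-o(1))k}$ components.*

*Proof.* For the lower bound, take $g=1$ and forbid no patterns. All $(m!)^r$ choices of permutations are then solutions. In both constructions from Section 5, the solution set contains a point of Lemma 2(a) for each choice, and it lies within $\{F>-\gamma\}$. By Lemma 2(b), it is covered by disjoint open sets, one for each choice. So it has at least $(m!)^r$ components.

For fixed $r$, this number is $k^{(r/(r+1)-o(1))k}$. Intermediate values of $k$ are reached by adding roots without influence. Since $r$ is arbitrary, the lower bound follows.

For the upper bound we count critical points, following Milnor [12]. The solution set is a compact set $\Sigma=\{G_j\ge0\text{ for all }j\}$. Here the $G_j$ are the polynomials $x_i$ and $1-x_i$, the output constraint with denominators cleared, and, in the anchored problem, $s^2-|\mathbf x-\mathbf x^0|^2$. In each variable their degrees sum to at most 5.

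For small $\varepsilon>0$, distinct components of $\Sigma$ lie in distinct components of the compact set $\Sigma_\varepsilon=\{G_j\ge-\varepsilon\text{ for all }j\}$. The polynomial $h=\prod_j(G_j+\varepsilon)$ is positive on $\Sigma$ and zero on the boundary of $\Sigma_\varepsilon$. For every sufficiently small vector $\mathbf a$, the function $h-\mathbf a\cdot\mathbf x$ thus has an interior maximum in each component of $\Sigma_\varepsilon$ that meets $\Sigma$.

By Sard's theorem, we can choose $\mathbf a$ to be a regular value of $\nabla h$. These maxima are then nonsingular solutions of $\nabla h=\mathbf a$. By the multihomogeneous Bézout bound there are at most $5^kk!$ of them. □

In the anchored problem, each component contains a point that is closest to $\mathbf x^0$ within that component. Euclidean minimal-change tuning can therefore have $k^{(1-o(1))k}$ separate local optima.

## 7 Conclusion

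The tuning problems of [10] behave differently when their cost is measured in the number of parameters. With tractable inference, the plain problems take time $2^kn^{O(1)}$. On polytrees, the eight coupled problems admit no $k^{o(k)}n^{O(1)}$ algorithm under ETH, and no $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm under SETH.

The upper bound of Theorem 6 matches only up to a constant factor in the exponent, and we have given no upper bound for the two logarithmic distances. Our polytrees also contain variables with polynomially many values. Whether the lower bounds persist on polytrees with bounded domains remains open.
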